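\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\MVEE}{\mathsf{MVEE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Tight Pass Bounds for Streaming Minimum-Volume Ellipsoids\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the volume of the minimum-volume enclosing (L\"owner--John) ellipsoid of points in $\R^d$ can be approximated in $p$ passes over a stream. Suppose that the convex hull of the points contains the unit ball and lies in the concentric ball of radius $\kappa$, where $d\le\kappa\le2^{\sqrt d}$. For every $p$, the best approximation factor for the $d$-th root of the volume is $\Theta\big(\sqrt{\log^{(p)}\kappa}\big)$. Here $\log^{(p)}$ is the $p$-fold iterated logarithm, and the constants are absolute. The upper bound comes from a deterministic algorithm that stores $O(d^2)$ numbers. The lower bound, which is our main result, holds for all randomized algorithms with at most $2^{d/\log\kappa}$ bits of memory. In this setting, $\log^*d\pm O(1)$ passes are therefore necessary and sufficient for a large constant factor.

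We also treat ellipsoidal rounding of centrally symmetric polytopes with two passes and polynomial memory. When $\log^2d\le\log\kappa\le\sqrt d$, the best factor is $\Theta(\sqrt{d\log\log\kappa})$, so two passes cannot match John's theorem.
\end{abstract}

\section{Introduction}

Let $Z\subset\R^d$ be a convex polytope with nonempty interior. Among the ellipsoids that contain $Z$, exactly one has minimum volume. It is called the L\"owner--John ellipsoid, and we denote it by $\MVEE(Z)$. John \cite{Joh48} proved that shrinking it about its center by a factor of $d$ puts it inside $Z$, and that $\sqrt d$ is enough when $Z=-Z$. This ellipsoid summarizes $Z$ with $O(d^2)$ numbers, is dual to $D$-optimal design, and underlies approximation algorithms for the largest simplex \cite{Nik15}. If the vertices of $Z$ can be stored, it can be approximated in polynomial time \cite{Kha96}.

We study this ellipsoid in the streaming model, where $Z=\conv\{z_1,\dots,z_n\}$ and the points are read one at a time. The one-pass algorithms of \cite{MMO22,WY22,MMO23} lose a factor that grows with the aspect ratio of $Z$ or a similar parameter. Makarychev, Manoj, and Ovsiankin \cite{MMO23} ask whether such a loss is necessary, and prove that it is for a class of monotone algorithms. Their work suggests two further questions. Is a loss forced by the lack of memory alone? If so, how quickly does it disappear when the stream may be read again? We answer both for the volume of the ellipsoid, for every number of passes and for aspect ratios between $d$ and $2^{\sqrt d}$.

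Throughout, the input comes with the promise
\begin{equation}\label{eq:promise}
B_2^d\subseteq Z\subseteq\kappa\cdot B_2^d,
\end{equation}
where $B_2^d$ is the unit ball and $\kappa\ge2$. Up to translation and scaling, this is the initialization of \cite[Theorem 1]{MMO23}, in which the algorithm is given a ball inside $Z$.

\paragraph{Minimum-volume ellipsoids.} We measure the size of the L\"owner--John ellipsoid by its volume radius,
\[
\nu(Z)=\left(\frac{\vol(\MVEE(Z))}{\vol(B_2^d)}\right)^{1/d}.
\]

\begin{problem}[Streaming minimum-volume ellipsoid]\label{prob:vol}
Given a stream satisfying \eqref{eq:promise}, output a number $\widehat\nu$ with $\nu(Z)\le\widehat\nu\le\alpha\cdot\nu(Z)$. We call $\alpha\ge1$ the approximation factor.
\end{problem}

An enclosing ellipsoid of volume at most $\alpha^d\,\vol(\MVEE(Z))$ gives such a number. Our algorithm outputs an ellipsoid, while our lower bound applies even to the number.

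\paragraph{Ellipsoidal roundings.} The second problem asks only for the inclusions in John's theorem.

\begin{problem}[Streaming ellipsoidal rounding]\label{prob:round}
Given a stream satisfying \eqref{eq:promise}, output a point $c$ and an origin-centered ellipsoid $\cE$ with $c+\cE/D\subseteq Z\subseteq c+\cE$. We call $D$ the rounding factor.
\end{problem}

\subsection{Our contributions}

\paragraph{Notation.} Logarithms are in base $2$. Let $\log^{(0)}x=x$ and $\log^{(p)}x=\max\{1,\log(\log^{(p-1)}x)\}$. Let $\log^*x$ be the least $p$ with $\log^{(p)}x=1$. A \emph{grid stream} is one in which all coordinates are integer multiples of $1/d$.

\subsubsection{Algorithmic results}

We begin with the benchmark that our lower bounds match. It follows from repeating a known one-pass rule and rescaling between passes.

\begin{theorem}\label{thm:alg}
For every $p\ge1$, there is a deterministic $p$-pass algorithm (Algorithm~\ref{alg:main}) that stores $O(d^2)$ numbers and uses $O(pnd^2)$ arithmetic operations. Let $L=40\log^{(p)}\kappa$. On a stream satisfying \eqref{eq:promise}, the algorithm finds
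\begin{enumerate}
\item an ellipsoid $c+\cE\supseteq Z$ with $\vol(\cE)\le L^{d/2}\,\vol(\MVEE(Z))$ and $c+\cE/(dL)\subseteq Z$;
\item if $Z=-Z$, a rounding with factor $\sqrt{dL}$.
\end{enumerate}
On grid streams with $p\le\log^*\kappa$, its state between points can be encoded in $O(d^2\log(d\kappa))$ bits.
\end{theorem}

\subsubsection{Approximability lower bounds}

Our lower bounds restrict only the memory and the number of passes.

\begin{definition}[Streaming algorithm]
A $p$-pass algorithm with $s$ bits reads the stream $p\ge1$ times in the same order and keeps a state in $\{0,1\}^s$ between points. The next state is an arbitrary function of the current state, the point, its position, the pass, and a random string that does not count toward the memory. The output is a function of the final state and the random string. It must be correct with probability at least $2/3$ on every admissible stream.
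\end{definition}

Our main result says that the volume guarantee of Theorem~\ref{thm:alg} is optimal for every $p$, up to an absolute constant, even against algorithms with far more memory.

\begin{theorem}\label{thm:lower}
Let $p\ge1$, $d\le\kappa\le2^{\sqrt d}$, and $1\le s\le2^{d/\log\kappa}$. Every $p$-pass algorithm with $s$ bits for Problem~\ref{prob:vol} has approximation factor
\[
\alpha>2^{-11}\sqrt{\log^{(p)}\kappa}.
\]
This holds already for centrally symmetric grid streams with at most $4d(\kappa s)^p$ points.
\end{theorem}

Together, the two theorems determine the number of passes to within one.

\begin{corollary}\label{cor:passes}
Let $d\le\kappa\le2^{\sqrt d}$ and $\alpha\ge40$. Let $P$ be the least $p\ge1$ with $40\log^{(p)}\kappa\le\alpha^2$. Algorithm~\ref{alg:main} solves Problem~\ref{prob:vol} with factor $\alpha$ in $P$ passes, and every algorithm with at most $2^{d/\log\kappa}$ bits needs at least $P-1$ passes. For fixed $\alpha$, we have $P=\log^*d\pm O(1)$.
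\end{corollary}

For example, take $\kappa=d$. No constant number of passes approximates $\vol(\MVEE(Z))$ within $2^{O(d)}$, even with $2^{d/\log d}$ bits. By Claim~\ref{cl:vol}(4), the volume bounds of Theorems~\ref{thm:alg} and~\ref{thm:lower} also hold, with other constants, for estimating the volume of the largest simplex in $Z$.

A lower bound for the volume does not by itself give one for the rounding factor. A second construction settles the rounding factor for two passes and symmetric polytopes.

\begin{theorem}\label{thm:round}
Fix an integer $C\ge1$. Let $d$ be sufficiently large in terms of $C$, and let $\log^2d\le\log\kappa\le\sqrt d$. Every two-pass algorithm with $d^C$ bits for Problem~\ref{prob:round} on centrally symmetric grid streams has rounding factor
\[
D=\Omega\big(\sqrt{d\log\log\kappa}\,/\,C\big).
\]
\end{theorem}

This matches Theorem~\ref{thm:alg}(2). We prove Theorem~\ref{thm:alg} in Section~\ref{sec:alg}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:passes} in Section~\ref{sec:lower}, and Theorem~\ref{thm:round} in Section~\ref{sec:round}.

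\subsection{Related work and open questions}

\paragraph{One-pass algorithms.} Mukhopadhyay, Sarker, and Switzer \cite{MSS10} showed that the greedy streaming algorithm for the minimum-volume ellipsoid has an unbounded approximation factor. For symmetric polytopes, Makarychev, Manoj, and Ovsiankin \cite{MMO22} obtained rounding factor $O(\sqrt{d\log\kappa})$, and Woodruff and Yasuda \cite{WY22} obtained a comparable guarantee for coresets. For general polytopes, \cite{MMO23} obtained $O(d\log\kappa)$. Each pass of Algorithm~\ref{alg:main} uses the selection rule of \cite{WY22}, which builds on online leverage scores \cite{CMP20}, after the standard lifting to $\R^{d+1}$ \cite{Kha96}.

\paragraph{Multi-pass algorithms.} Woodruff and Yasuda \cite{WY24} implement the iteration of \cite{CCLY19} in a stream. For symmetric polytopes they obtain a $(1+\varepsilon)$-approximate John ellipsoid in $O(\varepsilon^{-1}\log(n/d))$ passes. We do not study factors close to $1$.

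\paragraph{Lower bounds for ellipsoids.} The published lower bounds that we know of concern a single pass. Those in \cite{MMO22,MMO23} assume monotonicity; in particular, \cite{MMO23} proves $D=\Omega(d\log\kappa/\log d)$ for its monotone class. Woodruff and Yasuda \cite{WY22} show that $\Omega(n)$ bits are needed to approximate $\MVEE(Z)$ \emph{in every direction} within a small multiple of $\sqrt{d/\log n}$. Like Agarwal and Sharathkumar \cite{AS15}, they hide one vector among many nearly orthogonal vectors, and we use this device too. An error of that size in one direction changes the volume radius by only $1+o(1)$. Lower bounds for composable coresets for determinant maximization \cite{IMOR20} apply to summaries of the parts of the input that are computed independently.

\paragraph{Multi-pass lower bounds.} Our reductions start from pointer jumping on a tree. Its hardness is known and follows from round elimination \cite{MNSW98,SV08,GM08,CCM16}; we include a proof of the version we need. Hiding one relevant instance among many decoys is also familiar, for example from lower bounds for set cover \cite{CW16} and linear programming \cite{GM08,AKZ19}. The stages within one level of our construction resemble those of Kapralov's one-pass bound for matchings \cite{Kap13}. Our contribution is a geometric step that defeats one more pass, essentially preserves the volume gap per dimension, and costs one exponential in the aspect ratio.

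\paragraph{Open questions.} For Problem~\ref{prob:round}, our results are incomplete. We do not know whether symmetric polytopes can be rounded with factor $O(\sqrt d)$ in three passes and polynomial memory. For general polytopes we prove no rounding lower bound above John's factor $d$.

\section{Summary of Techniques}

\subsection{The algorithm (Theorem \ref{thm:alg})}

The algorithm keeps a weighted sum of outer products of lifted points. It adds a point when the current ellipsoid does not cover it, and each addition doubles the determinant. If a pass starts within a factor $\rho$ per dimension of the optimal determinant, it makes $O(d\log(2\rho))$ additions. It then ends within a factor $O(\log(2\rho))$. Thus every pass takes one more logarithm.

\subsection{The volume lower bound (Theorem \ref{thm:lower})}

We reverse this recursion. Suppose that we have instances in $\R^k$ that are hard for $p-1$ passes and whose points have norm at most $R$. We build an instance in $\R^{Wk}$ in $W$ stages. Each stage presents $N$ old instances in nearly orthogonal $k$-dimensional subspaces. A random pointer then selects one of them. All later stages take place in the orthogonal complement of the selected subspace, and the scale doubles from one stage to the next.

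The pointer affects the stream only after its stage has ended. During the first pass, the algorithm therefore does not know which of the $N$ instances matters, and it learns almost nothing about that one.

The selected subspaces form an orthogonal decomposition of $\R^{Wk}$. After we undo the scale on each of them, the selected instances form a direct sum, which preserves their volume gap per dimension. A point of any other instance shrinks to norm about $R/\sqrt W$. (In the last stages there is little room for nearly orthogonal subspaces, so we damp the points there, at a small cost in volume.) We can therefore take $W$ polynomial in $R$. The new points have norm at most $2^WR$, and $p$ levels give a tower of height $p$.

\subsection{The rounding lower bound (Theorem \ref{thm:round})}

For rounding, the unselected points must be small against every sign vector on the relevant coordinates. We thus need bounds in $\ell_1$ rather than $\ell_2$. We obtain them from graphs of low-degree polynomials at the first level and from a tensor product at the second.

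\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_a$ for the standard basis vectors, and $[N]=\{1,\dots,N\}$. The support function of $Z$ is $h_Z(x)=\max_{z\in Z}\ip{x,z}$. For $z\in\R^d$, let $\hat z=(z,1)\in\R^{d+1}$. An \emph{isometry} is a linear map $U$ with $U^\top U=I$.

\subsection{Geometry}

The function $\nu$ is monotone under inclusion, and $\nu(TZ)=|\det T|^{1/d}\,\nu(Z)$ for invertible $T$. The following facts are standard; see \cite{Nik15} for the sampling argument in the last one.

\begin{claim}\label{cl:vol}
Let $Z\subset\R^d$ be a convex body.
\begin{enumerate}
\item The covariance $\Sigma$ of any distribution on $Z$ satisfies $\det\Sigma\le(\nu(Z)^2/d)^d$.
\item If $Z=-Z$ and $v_1,\dots,v_d\in Z$, then $|\det(v_1,\dots,v_d)|\le\nu(Z)^d$.
\item If $Z=-Z$ and $c+\cE/D\subseteq Z\subseteq c+\cE$, then $\cE/D\subseteq Z\subseteq\cE$.
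\item If $V$ is the largest volume of a simplex in $Z$, then $\nu(Z)/\sqrt e\le(d!\,V)^{1/d}\le2\nu(Z)$.
\end{enumerate}
\end{claim}

\begin{proof}
Item (3) follows from $Z=(Z-Z)/2$. For the others, map $\MVEE(Z)$ to $B_2^d$ by an affine map, which is linear if $Z=-Z$. Then $\tr\Sigma\le1$, and AM--GM gives (1). Hadamard's inequality gives (2) and the upper bound in (4). By John's theorem \cite{Joh48,Bal97}, some distribution on $Z$ has mean $0$ and covariance $I/d$. Independent samples $v_0,\dots,v_d$ from it satisfy $\E\det(\hat v_0,\dots,\hat v_d)^2=(d+1)!\,d^{-d}\ge e^{-d}$. This gives the lower bound in (4).
\end{proof}

The next claim supplies nearly orthogonal subspaces.

\begin{claim}\label{cl:iso}
Let $H$ be a subspace of dimension $\theta k$ of a Euclidean space $X$, where $\theta,k\ge1$ are integers. Given at most $2^k$ isometries $U':\R^k\to X$, there is an isometry $U:\R^k\to H$ with $\|U^\top U'\|\le8/\sqrt\theta$ for all of them.
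\end{claim}

\begin{proof}
Choose $U$ uniformly at random. For unit vectors $x,y\in\R^k$, the vector $Ux$ is uniform on the unit sphere of $H$. A cap at height $t$ on that sphere has measure at most $e^{-\theta kt^2/2}$ \cite[Lemma 2.2]{Bal97}. Hence $\Pr[\ip{Ux,U'y}>4/\sqrt\theta]\le e^{-8k}$. The unit sphere of $\R^k$ has a $\frac14$-net of size at most $9^k$, and $\|U^\top U'\|$ is at most twice the maximum of $\ip{Ux,U'y}$ over $x,y$ in the net \cite[Chapter 4]{Ver18}. The probability of failure is at most $2^k81^ke^{-8k}<1$.
\end{proof}

Finally, we can move a symmetric input to the grid at a constant cost.

\begin{claim}\label{cl:grid}
Let $Z\supseteq2B_2^d$ be the convex hull of a finite symmetric set. Round every coordinate of every point toward zero to a multiple of $1/d$, and let $Z'$ be the new convex hull. Then $Z'=-Z'$ and $\frac12Z\subseteq Z'\subseteq\frac32Z$, and no norm increases.
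\end{claim}

\begin{proof}
Each point moves by at most $1$, so $|h_{Z'}(x)-h_Z(x)|\le\|x\|\le h_Z(x)/2$. The other assertions are immediate.
\end{proof}

\section{Multi-Pass Streaming Algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. Let $\cM=\conv\{\hat z\hat z^\top:z\in Z\}$. Every $M\in\cM$ has the form
\begin{equation}\label{eq:moment}
M=\begin{pmatrix}\Sigma+cc^\top&c\\c^\top&1\end{pmatrix},
\end{equation}
where $c$ and $\Sigma$ are the mean and covariance of a distribution on $Z$. We have $\det M=\det\Sigma$. If $M$ is invertible, then $\hat z^\top M^{-1}\hat z=1+(z-c)^\top\Sigma^{-1}(z-c)$, and we define
\[
\rho(M)=\max_{M'\in\cM}\left(\frac{\det M'}{\det M}\right)^{1/(d+1)}\ge1.
\]

\begin{algorithm}[h]
\caption{Multi-pass enclosing ellipsoid}\label{alg:main}
\begin{algorithmic}[1]
\State $A\gets\mathsf{diag}(1,\dots,1,d)\in\R^{(d+1)\times(d+1)}$ \Comment{$w$ always denotes the last diagonal entry of $A$}
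\For{each of the $p$ passes}
  \While{$w\ge2d$} $A\gets A/2$ \EndWhile
  \For{each point $z$ of the stream}
    \If{$\hat z^\top A^{-1}\hat z>1$} $A\gets A+\hat z\hat z^\top$ \EndIf
  \EndFor
\EndFor
\State Read $c$ and $\Sigma$ from $M=A/w$ using \eqref{eq:moment}
\State \Return $c$ and $\cE=\{x:x^\top\Sigma^{-1}x\le w\}$
\end{algorithmic}
\end{algorithm}

Initially $A/w$ comes from the uniform distribution on the points $\pm e_a$, which lie in $Z$. Both updates preserve $A/w\in\cM$.

\begin{claim}\label{cl:pass}
Suppose that $\rho(A/w)\le\rho$ at the start of a pass. At its end, $\hat z^\top A^{-1}\hat z\le1$ for all $z\in Z$, and
\[
\rho(A/w)\le w/d\le10+4\log\rho.
\]
\end{claim}

\begin{proof}
Once a point $z$ has been processed, $\hat z\hat z^\top\preceq A$ for the rest of the pass. This proves the first assertion for the stream points, and convexity extends it to $Z$. It follows that $\tr((A/w)^{-1}M')\le w$ for all $M'\in\cM$. By AM--GM, $\rho(A/w)\le w/(d+1)$.

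Let $w_0\in[d,2d)$ be the value of $w$ after the halving loop, and suppose that the pass makes $x(d+1)$ additions. Each one at least doubles $\det A$. At the end, $w=w_0+x(d+1)\le w_0(1+2x)$ and $A/w\in\cM$. The definition of $\rho$ therefore gives
\[
2^x\le(1+2x)\rho\le4\cdot2^{x/2}\rho.
\]
Hence $x\le4+2\log\rho$, and $w/d\le2+2x\le10+4\log\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Initially $\det(A/w)=d^{-d}$, so $\rho(A/w)\le\kappa^2$ by Claim~\ref{cl:vol}(1). After the first pass, $w/d\le10+8\log\kappa\le40\log\kappa$. Since $10+4\log(40y)\le40\max\{1,\log y\}$ for $y\ge1$, Claim~\ref{cl:pass} and induction give $w\le dL$ after $p$ passes.

\textbf{Volume.} Claim~\ref{cl:pass} gives $Z\subseteq c+\cE$. By Claim~\ref{cl:vol}(1), the volume radius of $\cE$ is $\sqrt w\,(\det\Sigma)^{1/(2d)}\le\sqrt L\,\nu(Z)$.

\textbf{Rounding.} Let $x^\top\Sigma x=1$, so that $h_\cE(x)=\sqrt w$. Draw $z$ from the distribution that defines $A/w$. Then $Y=\ip{x,z-c}$ has mean $0$ and variance $1$, and $-\sqrt w\le Y\le h_{Z-c}(x)$. Expanding $\E[(h_{Z-c}(x)-Y)(Y+\sqrt w)]\ge0$ gives $h_{Z-c}(x)\ge1/\sqrt w$. Thus $c+\cE/w\subseteq Z$.

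If $Z=-Z$, let $A'$ be the upper left $d\times d$ block of $A$. Then $zz^\top\preceq A'$ for $z\in Z$, and $x^\top A'x=w\,\E\ip{x,z}^2\le w\,h_Z(x)^2$ for all $x$. So $\{x:x^\top A'^{-1}x\le1\}$ is a rounding with factor $\sqrt w$.

\textbf{Memory and runtime.} Maintaining $A^{-1}$ by rank-one updates costs $O(d^2)$ operations per point. The state is determined by $A$, whose entries are at most $40d\kappa^2\log\kappa$ in absolute value. On a grid stream they are multiples of $d^{-2}2^{-t}$, where $t$ is the number of halvings. For $p\le\log^*\kappa$, we have $t\le\sum_{i=1}^p\log(40\log^{(i)}\kappa)=O(\log\kappa)$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We first describe how the hard streams depend on their random choices. We then supply the geometry and prove Theorem~\ref{thm:lower}.

\subsection{Streams that hide bits}\label{sec:scheme}

Fix positive integers $r,N,W_1,\dots,W_p$ and dimensions $d_0=r,d_1,\dots,d_p$.

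\begin{definition}[Configurations and schemes]
A \emph{configuration} of level $0$ is a bit. A configuration $\omega$ of level $\ell\ge1$ has, for each \emph{stage} $j\in[W_\ell]$, a \emph{pointer} $b_j\in[N]$ and $N$ configurations $\omega_{j,1},\dots,\omega_{j,N}$ of level $\ell-1$.

A \emph{scheme} specifies, for each level $\ell\ge1$, stage $j\in[W_\ell]$, and index $i\in[N]$, a linear map $G_{j,i}:\R^{d_{\ell-1}}\to\R^{d_\ell}$ as a function of the earlier pointers $b_1,\dots,b_{j-1}$.
\end{definition}

A scheme turns a configuration $\omega$ of level $\ell$ into a stream in $\R^{d_\ell}$. The stream consists of \emph{blocks}, indexed by $\cT_\ell=[W_\ell]\times\dots\times[W_1]$ and listed in lexicographic order. Each block has a \emph{target bit} and $r$ \emph{selected} points. All other points are \emph{decoys}.
\begin{itemize}
\item At level $0$ there is one block. It consists of the selected points $\omega e_1,\dots,\omega e_r$, and its target bit is $\omega$.
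\item At level $\ell$, block $(j,\tau)$ lists the points $G_{j,i}v$ for all $i\in[N]$ and all $v$ in block $\tau$ of $\omega_{j,i}$. Such a point is selected if $i=b_j$ and $v$ is selected. The target bit of the block is that of block $\tau$ of $\omega_{j,b_j}$.
\end{itemize}
At level $p$ there are $K=W_1\cdots W_p$ blocks, each with $rN^p$ points. We write $\sigma_\tau$ for the target bit of block $\tau$.

Before giving the stream to an algorithm, we may add a fixed prefix, apply a fixed function to each point, and follow each point by its negative. The next claim allows these changes. We prove it in Section~\ref{sec:details}.

\begin{claim}\label{cl:hide}
Fix a scheme and a block $\tau\in\cT_p$. Run a $p$-pass algorithm with $s$ bits on the stream of a uniformly random configuration of level $p$. A referee sees the final state, the random string, all pointers at all levels, and all target bits other than $\sigma_\tau$. The referee guesses $\sigma_\tau$ with probability at most $\frac12+p\sqrt{ps/N}$.
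\end{claim}

\subsection{The geometric construction}

Fix an integer $g\ge1$, which will control the volume gap. Let $R_0=1$, and for $\ell\ge1$ let
\begin{equation}\label{eq:params}
m_\ell=(16gR_{\ell-1})^2,\qquad W_\ell=2^\ell m_\ell,\qquad R_\ell=2^{W_\ell}R_{\ell-1},\qquad d_\ell=W_\ell d_{\ell-1}.
\end{equation}
Thus $d_p=rK$. In this subsection we assume that
\begin{equation}\label{eq:room}
KN\le2^r.
\end{equation}

Fix a level $\ell$ and write $W=W_\ell$ and $m=m_\ell$. We define isometries $U_{j,i}:\R^{d_{\ell-1}}\to\R^{d_\ell}$ stage by stage, separately for each value of $(b_1,\dots,b_{j-1})$. Let $H_j$ be the orthogonal complement of the ranges of $U_{1,b_1},\dots,U_{j-1,b_{j-1}}$. Inductively, $\dim H_j=(W-j+1)d_{\ell-1}$. Choose $U_{j,1},\dots,U_{j,N}$ in turn, with ranges in $H_j$, by applying Claim~\ref{cl:iso} to all isometries chosen so far along this sequence of pointers. There are fewer than $WN\le2^r\le2^{d_{\ell-1}}$ of them, so the claim applies.

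For every sequence of pointers, the ranges of $U_{1,b_1},\dots,U_{W,b_W}$ form an orthogonal decomposition of $\R^{d_\ell}$. Moreover,
\begin{equation}\label{eq:overlap}
U_{t,b_t}^\top U_{j,i}=0\ \text{ if }t<j,\qquad
\|U_{t,b_t}^\top U_{j,i}\|\le\frac8{\sqrt{W-t+1}}\ \text{ if }t\ge j\text{ and }i\ne b_j.
\end{equation}
The scheme is
\[
G_{j,i}=2^j\gamma_{\ell,j}\,U_{j,i},\qquad\text{where}\quad\gamma_{\ell,j}=\min\left\{1,\sqrt{\frac{W-j+1}{m}}\right\}.
\]
By induction, all points at level $\ell$ have norm at most $R_\ell$.

Next we define a map $T_\omega$ that undoes the scales. Let $T_\omega=I$ at level $0$. At level $\ell$, let
\[
T_\omega x=\Big(2^{-t}\,T_{\omega_{t,b_t}}U_{t,b_t}^\top x\Big)_{t\in[W]}\in(\R^{d_{\ell-1}})^W=\R^{d_\ell}.
\]
The output coordinates are indexed by pairs $(\tau,a)\in\cT_\ell\times[r]$. For $\tau=(j_\ell,\dots,j_1)$, let $\gamma_\tau=\gamma_{\ell,j_\ell}\cdots\gamma_{1,j_1}$.

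\begin{claim}\label{cl:geometry}
For every configuration $\omega$ of level $\ell$:
\begin{enumerate}
\item $\|T_\omega\|\le1$, and $|\det T_\omega|$ is a positive number that does not depend on $\omega$.
\item $T_\omega$ maps the selected points of block $\tau$ to $\sigma_\tau\gamma_\tau e_{\tau,a}$ for $a\in[r]$.
\item Every decoy $z$ satisfies $\|T_\omega z\|\le1/g$.
\end{enumerate}
\end{claim}

\begin{proof}
We use induction on $\ell$; level $0$ is immediate. The map $T_\omega$ is an orthogonal map followed by the block diagonal map with blocks $2^{-t}T_{\omega_{t,b_t}}$. This gives (1).

Let $z=G_{j,i}v$, where $v$ is a point of $\omega_{j,i}$. If $i=b_j$, then component $j$ of $T_\omega z$ is $\gamma_{\ell,j}T_{\omega_{j,b_j}}v$, and the other components vanish. Since $\gamma_{\ell,j}\le1$, the inductive hypothesis gives (2) and (3) for these points.

If $i\ne b_j$, we use \eqref{eq:overlap}. The components with $t<j$ vanish. For $t\ge j$, we have $W-j+1\le(W-t+1)(t-j+1)$, so component $t$ has norm at most
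\[
2^{j-t}\sqrt{\frac{W-j+1}{m}}\cdot\frac{8R_{\ell-1}}{\sqrt{W-t+1}}\le\frac{2^{j-t}\sqrt{t-j+1}}{2g}.
\]
Since $\sum_{u\ge0}(u+1)4^{-u}=16/9$, we get $\|T_\omega z\|\le2/(3g)$.
\end{proof}

Over all levels together, the damping costs only a constant per dimension.

\begin{claim}\label{cl:damping}
We have $\prod_{\tau\in\cT_p}\gamma_\tau\ge e^{-K/2}$.
\end{claim}

\begin{proof}
At level $\ell$, we have $\prod_j\gamma_{\ell,j}=(m_\ell!/m_\ell^{m_\ell})^{1/2}\ge e^{-m_\ell/2}$. Each stage of that level occurs in $K/W_\ell$ blocks. The product is therefore at least $\exp(-\frac K2\sum_\ell m_\ell/W_\ell)$, and $m_\ell/W_\ell=2^{-\ell}$.
\end{proof}

Each level costs one exponential in the radius.

\begin{claim}\label{cl:tower}
If $100W_1\le\log^{(p)}\kappa$, then $R_p\le\kappa^{1/100}$ and $K\le\frac1{100}\log\kappa$.
\end{claim}

\begin{proof}
Let $\ell\ge2$. By \eqref{eq:params}, $W_\ell=2^{\ell-1}W_1R_{\ell-1}^2$. Both $2^{\ell-1}$ and $W_1$ are at most $R_{\ell-1}$, so $W_\ell\le R_{\ell-1}^4$. Hence
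\[
\log(R_\ell^{100})=100(W_\ell+\log R_{\ell-1})\le200R_{\ell-1}^4\le R_{\ell-1}^{100}.
\]
Also, $\log(R_1^{100})=100W_1\le\log^{(p)}\kappa$. Since $\log^{(p)}\kappa>1$, none of the first $p$ logarithms is truncated. Induction gives $R_\ell^{100}\le\log^{(p-\ell)}\kappa$ for $1\le\ell\le p$, which proves the first bound.

If $p=1$, the second bound is the hypothesis. If $p\ge2$, then $W_1\cdots W_{p-1}\le R_{p-1}$, so $100K\le100R_{p-1}^5\le R_{p-1}^{100}\le\log\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm has factor $1\le\alpha\le2^{-11}\sqrt{\log^{(p)}\kappa}$.

\textbf{Parameters.} Let $g=\lceil7\alpha\rceil\le8\alpha$. Then $W_1=512g^2\le2^{15}\alpha^2\le2^{-7}\log^{(p)}\kappa$, so Claim~\ref{cl:tower} applies. In particular, $K\le\sqrt d/100$. Set
\[
N=16^Ks,\qquad r=\lfloor d/K\rfloor.
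\]
Condition \eqref{eq:room} holds because
\[
\log(KN)\le5K+\log s\le\log\kappa+\frac d{\log\kappa}\le\frac{2d}{\log\kappa}\le r.
\]

\textbf{The input.} Given $\omega$ of level $p$, pad its points with $d-rK<K$ zero coordinates. Extend $T_\omega$ by the identity on these coordinates. Let $Z_0$ be the convex hull of the points, their negatives, and the fixed points $\pm e_a/g$ for $a\in[d]$. Then $B_2^d/(g\sqrt d)\subseteq Z_0\subseteq R_pB_2^d$.

Multiply all points by $\lambda=2g\sqrt d$ and apply Claim~\ref{cl:grid}. The resulting symmetric grid stream has a convex hull $Z$ with
\begin{equation}\label{eq:final}
\tfrac12\lambda Z_0\subseteq Z\subseteq\tfrac32\lambda Z_0.
\end{equation}
It satisfies \eqref{eq:promise}, since $\lambda R_p\le R_p^2\sqrt d\le\kappa$. It has at most $2dN^p+2d\le4d(\kappa s)^p$ points.

\textbf{The volume gap.} Let $\Delta=|\det T_\omega|^{1/d}$, which does not depend on $\omega$. If all target bits are $0$, Claim~\ref{cl:geometry} gives $T_\omega Z_0\subseteq B_2^d/g$. By \eqref{eq:final},
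\[
\alpha\cdot\nu(Z)\le\frac{3\alpha\lambda}{2g\Delta}<\frac\lambda{4\Delta}.
\]
If all target bits are $1$, then $T_\omega Z_0$ contains all the vectors $\gamma_\tau e_{\tau,a}$. It also contains $e_a/g$ for each padding coordinate $a$. Claims~\ref{cl:vol}(2) and~\ref{cl:damping}, together with $\log g\le K$, give
\[
\nu(T_\omega Z_0)\ge\big(e^{-rK/2}g^{-K}\big)^{1/d}\ge e^{-1/2}\,2^{-K^2/d}\ge\tfrac12.
\]
In this case $\nu(Z)\ge\lambda/(4\Delta)$.

\textbf{The algorithm cannot detect the gap.} Let $F=1$ if the output is at least $\lambda/(4\Delta)$, and let $F=-1$ otherwise. For uniformly random $\omega$, the vector $\sigma$ of target bits is uniform on $\{0,1\}^K$. Define $\phi(x)=\E[F\mid\sigma=x]$. By the volume gap and the correctness of the algorithm, $\phi(\mathbf1)-\phi(\mathbf0)\ge2/3$.

For a nonempty set $J$ of blocks, consider the Fourier coefficient
\[
\widehat\phi(J)=\E\Big[F\prod_{\tau\in J}(-1)^{\sigma_\tau}\Big].
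\]
Fix $\tau\in J$. The referee of Claim~\ref{cl:hide} can compute $F\prod_{\tau'\in J\setminus\{\tau\}}(-1)^{\sigma_{\tau'}}$ and use it, or its negative, as a guess for $(-1)^{\sigma_\tau}$. Therefore $|\widehat\phi(J)|\le2p\sqrt{ps/N}=2p^{3/2}4^{-K}$. It follows that
\[
\phi(\mathbf1)-\phi(\mathbf0)=-2\sum_{|J|\text{ odd}}\widehat\phi(J)\le2p^{3/2}\,2^{-K}<\frac23,
\]
because $K\ge512$ and $K\ge p$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:passes}]
The upper bound is Theorem~\ref{thm:alg}. If $p$ passes suffice with the stated memory, then $\log^{(p)}\kappa<2^{22}\alpha^2$ by Theorem~\ref{thm:lower}. For $\alpha\ge40$, this gives $40\log^{(p+1)}\kappa\le40(22+2\log\alpha)\le\alpha^2$. Hence $P\le p+1$. Finally, $\log^*d\le\log^*\kappa\le\log^*d+1$, and $P=\log^*\kappa\pm O(1)$ for fixed $\alpha$.
\end{proof}

\section{Two-Pass Ellipsoidal Rounding (Proof of Theorem \ref{thm:round})}\label{sec:round}

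We use Claim~\ref{cl:hide} with $p=2$, $r=1$, and a different scheme. Let $s=d^C$ and
\[
N=1000s,\qquad W_1=k=\lfloor\tfrac18\log\log\kappa\rfloor,\qquad W_2=W=\lfloor\tfrac12\log\kappa\rfloor.
\]
Let $q$ be the largest power of two with $4Wq^2\le d$. Set $\beta=5(C+1)$ and $\eta=2\beta/q$. For large $d$, we have
\begin{equation}\label{eq:q}
Wq^2>d/16,\qquad q\ge d^{1/5},\qquad k\le\min\{W,q^2\},\qquad q^\beta\ge WN.
\end{equation}

\subsection{The scheme}

Both levels have the following form. We are given isometries $U_{j,i}:\R^{d_{\ell-1}}\to\R^m$ that do not depend on the pointers. We let $\R^{d_\ell}=(\R^{d_{\ell-1}})^{W_\ell}\oplus\R^m$ and write its elements as $(x_1,\dots,x_{W_\ell};y)$. The point $G_{j,i}v$ has
\[
y=2^jU_{j,i}v,\qquad x_t=-2^{-t}U_{t,b_t}^\top y\ \text{ for }t<j,\qquad x_t=0\ \text{ for }t\ge j.
\]
This depends only on the earlier pointers, as a scheme requires, and $\|G_{j,i}\|\le2^{j+1}$. Define $S_t(x;y)=x_t+2^{-t}U_{t,b_t}^\top y$. The map $(S_t)_{t\in[W_\ell]}$ has norm at most $2$, and
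\begin{equation}\label{eq:shear}
S_tG_{j,i}=0\ \text{ for }t<j,\qquad S_tG_{j,i}=2^{j-t}\,U_{t,b_t}^\top U_{j,i}\ \text{ for }t\ge j.
\end{equation}

\paragraph{Level 1.} We use the polynomial designs of Nisan and Wigderson \cite{NW94}. For a polynomial $f$ over $\F_q$, let $u_f\in\R^{q^2}$ be the indicator vector of its graph, divided by $\sqrt q$. Distinct polynomials $f,f'$ of degree less than $2\beta$ satisfy $0\le\ip{u_f,u_{f'}}\le\eta$. Choose distinct polynomials $f_{j,i}$ of degree less than $\beta$ for $(j,i)\in[k]\times[N]$. Let $U_{j,i}:\R\to\R^{q^2}$ send $1$ to $u_{f_{j,i}}$. Then $d_1=k+q^2$. Define $T_\omega=(S_t)_{t\in[k]}:\R^{d_1}\to\R^k$.

\paragraph{Level 2.} For $(j,i)\in[W]\times[N]$, choose unit vectors $c_{j,i}\in\R^W$ whose pairwise inner products are at most $2^{-k-1}$ in absolute value. Normalized random sign vectors work for large $d$. Indeed, there are $d^{O(C)}$ pairs, and by Hoeffding's inequality each fails with probability at most
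\[
2\exp(-W4^{-k}/8)\le2\exp\big(-\Omega(\log^{3/2}d)\big).
\]
Also choose distinct polynomials $\psi_{j,i}$ of degree less than $\beta$. Let $O_{j,i}$ be the orthogonal map of $\R^k\oplus\R^{q^2}$ that fixes $\R^k$ and permutes the remaining coordinates by $(\xi,\zeta)\mapsto(\xi,\zeta+\xi^\beta\psi_{j,i}(\xi))$. It sends $u_f$ to $u_{f+\xi^\beta\psi_{j,i}}$. Let $U_{j,i}v=c_{j,i}\otimes O_{j,i}v$. Then $d_2=2Wd_1\le d$. Define
\[
T_\omega=(T_{\omega_{t,b_t}}S_t)_{t\in[W]}:\R^{d_2}\to\R^K,\qquad K=kW.
\]
This map has norm at most $4$, and its output coordinates are indexed by the blocks.

\begin{claim}\label{cl:l1}
Let $\omega$ have level $2$. If $z$ is a decoy, then $\|T_\omega z\|_1\le4\eta$. If $z$ is the selected point of block $\tau$, then $(T_\omega z)_\tau=\sigma_\tau$, and the other entries of $T_\omega z$ have $\ell_1$ norm at most $4\eta$.
\end{claim}

\begin{proof}
At level $1$, the same statement holds with $2\eta$ in place of $4\eta$. This follows from \eqref{eq:shear}, since $|U_{t,b_t}^\top U_{j,i}|\le\eta$ unless $(t,b_t)=(j,i)$.

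Now let $z=G_{j,i}v$ at level $2$. The components of $T_\omega z$ with $t<j$ vanish. If $i=b_j$, component $j$ is $T_{\omega_{j,b_j}}v$, to which the level $1$ statement applies. Every remaining component $t$ has $(t,b_t)\ne(j,i)$ and equals
\[
2^{j-t}\ip{c_{t,b_t},c_{j,i}}\;T_{\omega_{t,b_t}}O_{t,b_t}^\top O_{j,i}v.
\]
We may assume $v\ne0$. Then $v=(x;2^{j'}u_f)$, where $j'\le k$, $\deg f<\beta$, and $|x_a|\le2^{k-a}\eta$ for $a\in[k]$. Entry $a$ of $T_{\omega_{t,b_t}}O_{t,b_t}^\top O_{j,i}v$ is
\[
x_a+2^{j'-a}\ip{O_{t,b_t}u_{f'},\,O_{j,i}u_f}
\]
for some $f'$ of degree less than $\beta$. Since $\psi_{t,b_t}\ne\psi_{j,i}$, the two vectors in the inner product come from distinct polynomials of degree less than $2\beta$. The entry is therefore at most $2^{k+1-a}\eta$ in absolute value. Summing over $a$ shows that component $t$ has $\ell_1$ norm at most $2^{j-t}\eta$. These bounds add up to at most $2\eta$.
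\end{proof}

\subsection{Recovering the target bits from a rounding}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Pad the points with zeros to dimension $d$, and extend $T_\omega$ by zero. Let $Z_0$ be the convex hull of the points, their negatives, and the fixed points $\pm(\eta/\sqrt d)e_a$ for $a\in[d]$. Each fixed point $z$ satisfies $\|T_\omega z\|_1\le\sqrt K\cdot4\eta/\sqrt d\le4\eta$.

For large $d$, we have $d^{-2}B_2^d\subseteq Z_0\subseteq2^{W+k+2}B_2^d$ and $2d^2\cdot2^{W+k+2}\le\kappa$. Multiplying by $2d^2$ and applying Claim~\ref{cl:grid} thus gives a symmetric grid stream satisfying \eqref{eq:promise}. Suppose that the algorithm succeeds on it with factor $D$. By Claims~\ref{cl:vol}(3) and~\ref{cl:grid}, a fixed multiple $\cE$ of its origin-centered ellipsoid satisfies
\[
\cE/(3D)\subseteq Z_0\subseteq\cE.
\]
Define the positive semidefinite $K\times K$ matrix $Q$ by $y^\top Qy=h_\cE(T_\omega^\top y)^2$. The map $T_\omega$ depends only on the pointers, so the referee of Claim~\ref{cl:hide} can compute $Q$. The referee guesses $\sigma_\tau=1$ exactly when $Q_{\tau\tau}\ge1$.

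If $\sigma_\tau=1$, this guess is correct by Claim~\ref{cl:l1}, since $\cE$ contains the selected point of block $\tau$. Now let $y$ have independent random signs on the blocks with $\sigma_\tau=0$ and zeros elsewhere. Claim~\ref{cl:l1} gives $h_{Z_0}(T_\omega^\top y)\le4\eta$ for every choice of signs. Hence
\[
\sum_{\tau:\,\sigma_\tau=0}Q_{\tau\tau}=\E_y[y^\top Qy]\le(12\eta D)^2,
\]
and at most $(12\eta D)^2$ guesses are wrong.

Suppose that $(12\eta D)^2\le K/10$. Then, for uniformly random $\omega$, some block is guessed correctly with probability at least $\frac23\cdot\frac9{10}=0.6$. Claim~\ref{cl:hide} bounds this probability by $\frac12+2\sqrt{2/1000}<0.6$, a contradiction. By \eqref{eq:q}, we conclude that
\[
D>\frac{q}{24\beta}\sqrt{\frac{kW}{10}}\ge\frac1{24\beta}\sqrt{\frac{kd}{160}}=\Omega\big(\sqrt{d\log\log\kappa}\,/\,C\big).\qedhere
\]
\end{proof}

\section{Details of Analysis in Section \ref{sec:scheme}}\label{sec:details}

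It remains to prove Claim~\ref{cl:hide}. In \emph{pointer jumping of depth $p$}, there are players $0,1,\dots,p$. Player $0$ holds a table $X_0:[N]^p\to\{0,1\}$, and player $\ell\ge1$ holds a table $X_\ell:[N]^{p-\ell}\to[N]$. All entries are independent and uniform. The tables define a path by
\[
i_p=X_p,\qquad i_\ell=X_\ell(i_p,\dots,i_{\ell+1})\quad\text{for }\ell=p-1,\dots,1.
\]
There are $p$ rounds. In each round the players, in the order $0,1,\dots,p$, write $s$ bits each on a shared board. A referee then sees the board and $X_1,\dots,X_p$, and guesses $X_0(i_p,\dots,i_1)$.

The following is the standard round elimination argument \cite{MNSW98,SV08,GM08,CCM16}, written out to accommodate the referee.

\begin{claim}\label{cl:pj}
The referee is correct with probability at most $\frac12+p\sqrt{ps/N}$.
\end{claim}

\begin{proof}
Let $\frac12+\varepsilon_p$ be the best success probability of a deterministic protocol. Random bits do not help, even if the referee sees them, because they can be fixed. Clearly $\varepsilon_0=0$. It suffices to show that $\varepsilon_p\le\varepsilon_{p-1}+\sqrt{ps/N}$.

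Take an optimal protocol of depth $p$. Let $\Pi$ consist of the first-round messages of players $0,\dots,p-1$. For $b\in[N]$, let $Y_b=(X_0(b,\cdot),\dots,X_{p-1}(b,\cdot))$. These are independent instances of depth $p-1$, so their mutual informations with $\Pi$ satisfy $\sum_bI(Y_b;\Pi)\le ps$. Let $\delta(b,\pi)$ be the total variation distance between the u form distribution and the law of $Y_b$ given $\Pi=\pi$. The pointer $X_p$ is uniform and independent of $(X_0,\dots,X_{p-1},\Pi)$. Pinsker's and Jensen's inequalities therefore give $\E\,\delta(X_p,\Pi)\le\sqrt{ps/N}$. So we can fix $b$ and $\pi$ with
\begin{equation}\label{eq:fix}
\Pr[\text{correct}\mid X_p=b,\ \Pi=\pi]-\delta(b,\pi)\ge\tfrac12+\varepsilon_p-\sqrt{ps/N}.
\end{equation}

The event $\Pi=\pi$ imposes a separate condition on each table, so $X_0,\dots,X_{p-1}$ remain independent given this event. We now build a protocol for an instance $Y$ of depth $p-1$. Each player $\ell<p$ independently samples a table $X_\ell$, conditioned on $\Pi=\pi$ and on $X_\ell(b,\cdot)$ being that player's part of $Y$. If this condition has probability zero, the player takes an arbitrary table. The players treat $\pi$ as already written and simulate rounds $2,\dots,p$. Everyone can compute the messages of player $p$, since they are determined by $b$ and the board. The referee reconstructs $X_1,\dots,X_{p-1}$ from the pointer tables of $Y$ and the random bits, and makes the original guess.

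If $Y$ had the law of $Y_b$ given $\Pi=\pi$, this protocol would succeed with the conditional probability in \eqref{eq:fix}. For uniform $Y$, it loses at most $\delta(b,\pi)$. Hence $\varepsilon_{p-1}\ge\varepsilon_p-\sqrt{ps/N}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:hide}]
Unroll the definition of a configuration. Each bit has a stage address $(j_p,\dots,j_1)$ and a copy address $(i_p,\dots,i_1)$. Each pointer of level $\ell$ has a stage address $(j_p,\dots,j_\ell)$ and a copy address $(i_p,\dots,i_{\ell+1})$. All of these variables are independent and uniform.

Let $\tau=(j_p,\dots,j_1)$. Let $X_0$ be the table of bits with stage address $\tau$. For $\ell\ge1$, let $X_\ell$ be the table of level $\ell$ pointers with stage address $(j_p,\dots,j_\ell)$. These tables form an instance of pointer jumping whose answer is $\sigma_\tau$. Condition on all other variables and on the algorithm's random string.

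A block $\tau'=(j'_p,\dots,j'_1)$ depends on $X_0$ only if $\tau'=\tau$. Since $G_{j,i}$ depends only on earlier pointers, the block depends on $X_\ell$, for $\ell\ge1$, only if
\begin{equation}\label{eq:segment}
j'_p=j_p,\quad\dots,\quad j'_{\ell+1}=j_{\ell+1},\quad j'_\ell>j_\ell.
\end{equation}
Give player $0$ the fixed prefix and all blocks up to and including $\tau$. Give player $\ell\ge1$ the blocks satisfying \eqref{eq:segment}. By the lexicographic order, this splits the stream into consecutive, possibly empty, segments in the order $0,1,\dots,p$. The segments have fixed lengths, and segment $\ell$ is determined by $X_\ell$.

In each round, the players simulate one pass by writing the algorithm's state on the board at the end of each segment. The pointer jumping referee then knows the final state and every variable outside $X_0$. This includes all pointers and all target bits other than $\sigma_\tau$. Claim~\ref{cl:pj} bounds the success probability, and averaging over the conditioning completes the proof.
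\end{proof}

\end{document}
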